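# CONVERGENCE TO EQUILIBRIUM IN INFINITE POPULATIONS WITH FINITELY MANY DEPARTURES FROM SMOOTH FICTITIOUS PLAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents from $N$ infinite pools are randomly matched to play a finite game. Each sees only his own opponents' strategies and best replies to a slightly mistaken version of his forecast. Canning (1988) claimed that with Dirichlet priors such a system always converges. The claim fails for every distribution of these priors: with enough strategies and small enough errors, play diverges on an open set of two player games. Our main result recovers the conclusion for all finite $N$ player games, provided the error density is smooth. Any distribution of Dirichlet priors can be modified, without reference to the payoffs or the errors, so that forecasts and mixed strategies converge almost surely to a single ε-perfect belief equilibrium, where ε bounds the errors. Almost every agent uses his original Dirichlet forecast at all but finitely many dates. Under the same smoothness assumption we determine exactly which equilibrium selections can be learned.

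## 1. Introduction.

Someone who meets a new opponent every day has little reason to do more than count what he sees and reply to the frequencies. If everybody behaves like this the frequencies move with the counts, and they need not settle down. This paper asks how far the members of a large population must stray from counting if they are to reach an equilibrium whatever game they are playing.

Canning (1988) argued that they need not stray at all. His agents belong to infinite pools, are matched at random, update Dirichlet priors on their own observations, and make small errors in their probability assignments. His Theorem 12 asserts that beliefs and mixed strategies converge in every two player game. He then identifies the limit as an ε-perfect belief equilibrium.

This process is a smooth form of fictitious play, and Shapley (1964) had shown that fictitious play can cycle. Jordan (1993) and Benaïm and Hirsch (1999) give further instability results. Convergence is known for special classes, such as zero sum and potential games (Hofbauer and Sandholm (2002)). Fudenberg and Takahashi (2011) give conditions under which agents who see only their own matches behave in the long run like one representative agent per role. Hu, Soh and Piliouras (2023) prove convergence with heterogeneous beliefs for certain competitive and coordination network games.

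Results without such payoff restrictions use quite different learning rules. These include hypothesis testing (Foster and Young (2003)), random search (Hart and Mas-Colell (2006), Germano and Lugosi (2007)) and calibrated forecasts of commonly observed play (Foster and Hart (2018)). The closest Bayesian result is that of Noguchi (2015). For each ε he constructs priors which lead almost surely to an ε-Nash equilibrium of any slightly perturbed repeated game with perfect monitoring. Fudenberg and Kreps (1993) stay nearer to fictitious play. They make any given equilibrium locally stable under asymptotically empirical beliefs, but the equilibrium is built into those beliefs.

Our main result, Theorem 7, is that in infinite pools finitely many departures from Dirichlet learning per agent are enough. One distribution of priors serves for all games with given strategy sets, including degenerate games, and for all smooth errors. Play converges, period by period, to a single exact fixed point of the agents' responses. Forecasts use nothing except the strategies of the agent's own past opponents. Almost every agent is, from some date on, exactly one of Canning's learners, even when the limit is unstable under their dynamics.

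This is possible because an infinite pool can always contain a minority who depart, although nobody stays in that minority for ever. Some agents try out forecasts, which lets everyone learn how the pools respond. Others lean against their own counts, which keeps the average forecast on target.

The result has a price. The error density must be continuously differentiable, where Canning asked only for continuity. The priors are designed together and use a common calendar, and we obtain no rate of convergence. However, Theorem 10 shows that substantial departures cannot be avoided when there are many strategies and the errors are small. No distribution of Dirichlet priors, or of stationary priors with full support, then gives convergence even in almost all games. Nor is it enough to allow each agent arbitrary beliefs up to a date fixed in advance.

## 2. The Model.

There are $N\ge2$ pools. Agents in pool $i$ have a finite strategy set $S_i$ with at least two elements, and we regard these sets as disjoint. Let $M_i$ be the set of mixed strategies, $M=\prod_iM_i$ and $M_{-i}=\prod_{j\ne i}M_j$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the associated supremum norm on maps. For a set $I$ of strategies, $|x|_I$ is the largest absolute coordinate of $x$ with index in $I$, or zero if there is none.

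### (i) Beliefs.

At each date $t=0,1,\dots$ an agent of pool $i$ meets one member of every other pool and observes their strategies. A *forecasting rule* assigns a forecast $p(t)\in M_{-i}$ to every history of $t$ observations. If the forecasts are strictly positive, multiplying them along histories defines a prior on observation sequences, and Bayes' rule applied to this prior returns the forecasts. We therefore describe priors by their forecasts.

A *population* specifies, for each pool, a probability distribution over types and a forecasting rule which depends measurably on the type. A population does not depend on the payoffs or on the errors described below.

Let $f(t)\in M_{-i}$ be the frequencies in the agent's first $t$ observations. In a *Dirichlet population* the type is a vector $\alpha$ of positive numbers, with an arbitrary distribution, and the forecast is
$$d_s(t)=\frac{\alpha_s+tf_s(t)}{H_j+t}\quad(s\in S_j,\ j\neq i),\qquad H_j=\sum_{s\in S_j}\alpha_s .$$
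With $H=\max_jH_j$ we have, for $t\geq 1$,
$$|d(t)-f(t)|\le H/t,\qquad |d(t+1)-d(t)|\le 1/t. \tag{1}$$

A *modification* of a Dirichlet population is a population whose types include a vector $\alpha$ with the given distribution. An agent *departs* at date $t$ if $p(t)\ne d(t)$.

### (ii) Strategy Choices.

An agent with forecast $p$ acts on a mistaken assignment $q\in M_{-i}$, drawn from a density $g_i(p,q)$. Following Canning, an *error mechanism of size* ε has each $g_i$ continuous, and positive exactly when $|q-p|<\varepsilon$. The agent plays $\psi_i(q)$, where $\psi_i$ is any measurable selection of mixed best replies. His mixed strategy is thus
$$\tau_i(p)=\int_{M_{-i}} g_i(p,q)\psi_i(q)\,dq .$$
The *response profile* is the continuous map $\tau:M\to M$ given by $\tau(x)=(\tau_i(x_{-i}))_i$. We also write $\tau_i(x)$ for $\tau_i(x_{-i})$, and $\tau_s$ for the coordinate belonging to strategy $s$.

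Call the mechanism *smooth* if each $g_i$ extends to a nonnegative function for $p$ in a neighbourhood of $M_{-i}$ in its affine hull, with $g_i$ and $\partial g_i/\partial p$ jointly continuous. An example is the density proportional to $\prod_s(\max\{0,\varepsilon^2-(q_s-p_s)^2\})^2$.

Call a profile of maps $\tau_i:M_{-i}\to M_i$ *regular* if it is continuously differentiable and each $\tau_s$ has zero derivative wherever it vanishes. Let $\mathcal R$ be the set of regular profiles, with the metric given by $\|\cdot\|$. Regularity involves no genericity or stability condition. Logit responses, for example, are regular in every game.

**Lemma 1.** A smooth error mechanism gives a regular response profile in every game.

*proof.* Differentiating under the integral shows that $\tau_s$ extends to a nonnegative, continuously differentiable function on a neighbourhood of $M_{-i}$. Any zero is an interior minimum of this function. Q.E.D.

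### (iii) Matching.

We give the infinite pools the meaning they have in the proof of Canning's Theorem 11. There is a deterministic sequence $y(t)\in M$ of aggregate strategies. An agent's observations are independent across dates and independent of his type, and at date $t$ they have the product distribution $y_{-i}(t)$. The sequence is defined recursively by
$$y_i(t)=E\,\tau_i(p(t)),$$
where the expectation is over the type and past observations of an agent of pool $i$. Let $x(t)=t^{-1}\sum_{t'<t}y(t')$, so that $Ef(t)=x_{-i}(t)$.

The population *converges to* $e\in M$ if $y(t)\to e$ and, in each pool $i$, $p(t)\to e_{-i}$ with probability one. Bounded convergence then gives $\tau(e)=e$. Each agent's mixed strategy therefore tends to $e_i$ with probability one.

**Lemma 2.** For a fixed population and date, $y(t)$ is a Lipschitz function of $\tau$.

*proof.* Let $\tau,\tau'$ generate $y,y'$. The two distributions of an agent's first $t$ observations differ in total variation by at most $C\sum_{t'<t}|y(t')-y'(t')|$, where $C$ depends only on the strategy sets. So $|y(t)-y'(t)|$ is at most this quantity plus $\|\tau-\tau'\|$. Now use induction on $t$. Q.E.D.

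## 3. Convergence to Equilibrium.

The agents must agree on an equilibrium although their estimates of $\tau$ differ. A *selection* on $\mathcal S\subseteq\mathcal R$ assigns a fixed point $e(\tau)$ to each $\tau\in\mathcal S$. Call it *approximable* if it is the pointwise limit of Lipschitz maps $\Phi_k:\mathcal S\to M$, whose Lipschitz constants may grow with $k$. We obtain one by searching along a space filling curve, a device used for solving equations by Butz (1972).

**Lemma 3.** For every $m\in M$ there is an approximable selection on all of $\mathcal R$ such that $e(\tau)=m$ whenever $\tau(m)=m$.

*proof.* Let $\gamma:[0,1]\to M$ be continuous and onto, with $\gamma(0)=m$. By Brouwer's theorem there is a least $\theta(\tau)$ such that $e(\tau)=\gamma(\theta(\tau))$ is a fixed point. Put
$$\theta_k(\tau)=\int_0^1\min\Big\{1,\ k\min_{0\le\xi\le\zeta}|\tau(\gamma(\xi))-\gamma(\xi)|\Big\}\,d\zeta .$$
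This is Lipschitz in $\tau$ with constant $k$. The integrand is zero for $\zeta\ge\theta(\tau)$ and tends to one for $\zeta<\theta(\tau)$, so $\theta_k(\tau)\to\theta(\tau)$. Take $\Phi_k=\gamma_k\circ\theta_k$, where the $\gamma_k$ are piecewise linear curves in $M$ converging uniformly to $\gamma$. Q.E.D.

### (i) The Modified Priors.

Fix a Dirichlet population and an approximable selection on a nonempty set $\mathcal S$. Write $\Pi$ for Euclidean projection onto $M$ or $M_{-i}$, as appropriate.

A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space (McShane (1934)). Extending each coordinate and applying $\Pi$, we may suppose that $\Phi_k$ is defined and Lipschitz on the space of all maps $F:M\to M$. Let $\Phi_0$ be constant, and put
$$\rho_l(F)=|\Phi_l(F)-\Phi_{l-1}(F)|+|F(\Phi_l(F))-\Phi_l(F)|+\frac1l,$$
$$A_k(F)=\max_{1\le l\le k}2^{l-k}\sqrt{\rho_l(F)} .$$
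Choose $\delta_k\in(0,1/k]$ so that $\|F-F'\|\le\delta_k$ implies $|\Phi_l(F)-\Phi_l(F')|\le1/k$ for all $l\le k$. Put $\sigma_k=\delta_k/k^3$. Let $Q_k\subset M$ be a finite set within distance $\sigma_k$ of every point of $M$.

*The calendar.* For $k\geq1$, survey $k$ consists of the following consecutive blocks of dates:

- a block labelled $0$;
- a block for each $q\in Q_k$;
- a block for each triple $(s,q,q')$, where $s$ is a strategy of any pool and $q,q'\in Q_k$.

Let $G_k$ be the event that all the frequencies an agent observes in these blocks are within $\sigma_k$ of their expectations. By Chebyshev's inequality we can make the blocks so long that $P(G_k)\ge1-\sigma_k$, whatever the sequence $y$. Let $\ell_k$ be their total length. Take $t_0=0$ and integers
$$t_k\ge2k\max\{t_{k-1},\ \ell_k/\sigma_k\}. \tag{2}$$
Epoch $k$ consists of the dates $t_k\le t<t_{k+1}$. Survey $k$ occupies the last $\ell_k$ dates of epoch $k-1$. Note that $t_k\ge k^4$, and that every date in survey $k$ is at least $t_k/2$.

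An agent's type is $(\alpha,u,v)$, where $u$ and $v$ are uniform on $(0,1)$ and the three components are independent. We describe the rule for pool $i$.

*Routine forecasts.* In epoch $0$ the routine forecast is $d(t)$. In epoch $k\ge1$ the agent holds a centre $\hat z\in M_{-i}$ and a radius $\hat a\ge1/k$, both computed from his observations in survey $k$. With $d=d(t)$, put
$$h=d-\hat z,\qquad \beta=\min\{1,|h|/\hat a\},\qquad w=\hat z-\max\{0,\hat a-|h|\}\frac h{|h|},$$
taking $w=\hat z$ if $h=0$. The routine forecast is $d$ if $u\ge\beta$, and $\Pi w$ if $u<\beta$. Thus the agents who depart overshoot the centre on the opposite side from their counts, and
$$(1-\beta)d+\beta w=\hat z. \tag{3}$$

*Experiments.* The agent uses the routine forecast except in two cases, both of which occur during a survey $k$.

- In block $q$ he forecasts $q_{-i}$ if $v<1/k$.
- In block $(s,q,q')$ with $s\notin S_i$ he forecasts $q'_{-i}$ if $v<\hat\tau_s(q)/k$.

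To define $\hat\tau_s(q)$, let $f^B$ be his observed frequencies in block $B$ and put $D^B=k(f^B-f^0)$. For $s\notin S_i$, let $\hat\tau_s(q)$ be $f^0_s+D^q_s$ truncated to $[0,1]$. This is available before the blocks labelled by triples begin.

Experiments of the first kind reveal each pool's responses to the other pools. Those of the second kind report these responses back to the pool itself. Signalling through play is familiar from uncoupled learning, as in Hart and Mas-Colell (2006). Here the signal is the size of the experimenting minority.

*The new centre and radius.* At the end of survey $k$ the agent finds $q'\in Q_k$ and $s'\notin S_i$ which maximize $|D^{q'}_{s'}|$. Here and below ties are broken in a fixed order.

If the maximum is less than $1/k$, he sets $\hat z=f^0$ and $\hat a=1/k$. Otherwise he completes his estimate by
$$\hat\tau_s(q)=D^{(s,q,q')}_{s'}\big/D^{q'}_{s'}\qquad(s\in S_i,\ q\in Q_k).$$
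He defines $\hat F(x)=\Pi\hat\tau(q)$, where $q$ is the point of $Q_k$ nearest to $x$, and sets
$$\hat z=\Phi_k(\hat F)_{-i},\qquad\hat a=A_k(\hat F).$$

Finally, every forecast prescribed above is mixed with $d(t)$, giving $d(t)$ weight $1/(t+1)$. This makes all forecasts strictly positive, so that they come from a prior, and it creates no new departures.

### (ii) The Behaviour of the System.

Fix $\tau\in\mathcal S$ and write $e=e(\tau)$, $z_k=\Phi_k(\tau)$ and $a_k=A_k(\tau)$. Since $z_k\to e$ we have $\rho_k(\tau)\to0$. Also $\rho_k(\tau)\le a_k^2$. Hence
$$a_k\to0,\quad a_k\ge k^{-1/2},\quad a_{k-1}\le2a_k,\quad |z_k-z_{k-1}|+|\tau(z_k)-z_k|+1/k=o(a_k). \tag{4}$$
Constants $C$, and those implicit in $O(\cdot)$, may depend on $\tau$ and the strategy sets. They do not depend on $k$, the date or the agent. Estimates for dates in epoch $k$ are uniform over that epoch.

**Lemma 4.** Fix $\hat z$ and $\hat a$. Let $p(d,u)$ be the routine forecast before the final mixing, and let $R(d)=\int_0^1\tau_i(p(d,u))\,du$. Then:

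(a) $|p(d,u)-\hat z|\le C\hat a$.

(b) $|R(d)-R(d')|\le C(1+1/\hat a)|d-d'|$.

(c) If $\hat z_s\ge\hat a$ for every coordinate $s\notin I$, then $\big|\int_0^1p(d,u)\,du-\hat z\big|\le C\min\{\hat a,|d-\hat z|_I\}$.

*proof.* (a) The forecast $d$ is used only if $|h|<\hat a$. Also $|w-\hat z|\le\hat a$, and $\Pi$ is Lipschitz and fixes $\hat z$.

(b) We have $R(d)=(1-\beta)\tau_i(d)+\beta\tau_i(\Pi w)$, which is continuous at $h=0$. So we may suppose that $h,h'\ne0$. Then
$$|w-w'|\le(1+2\hat a/|h|)\,|d-d'|,$$
and hence $\beta|w-w'|\le3|d-d'|$. Also $|\beta-\beta'|\le|d-d'|/\hat a$. The bound follows since $\tau_i$ is bounded and $\tau_i$ and $\Pi$ are Lipschitz.

(c) By (3) the left side equals $\beta|\Pi w-w|$, which vanishes unless $0<|h|<\hat a$. In that case $w_s\ge0$ for $s\notin I$, and $\beta w_s\ge-|h_s|$ for $s\in I$. The coordinates of $w$ belonging to each pool sum to one. Replacing the negative coordinates by zero and renormalizing shows that the distance from $w$ to $M_{-i}$ is at most a constant times its largest negative part. Thus $\beta|\Pi w-w|\le C|h|_I$, and $|h|_I<\hat a$. Q.E.D.

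Call pool $i$ *isolated* if $\tau_j$ is constant for every $j\ne i$. The next lemma shows that the surveys work whether or not the system is near equilibrium.

**Lemma 5.** For all large $k$, on the event $G_k$, the centre and radius computed in survey $k$ by an agent of pool $i$ satisfy:

(a) $|\hat z-e_{-i}|\le\sigma_k$ and $\hat a=1/k$, if the pool is isolated;

(b) $|\hat z-z_{k,-i}|\le1/k$ and $a_k/C\le\hat a\le Ca_k$, if it is not.

*proof.* Write $\sigma=\sigma_k$. If pool $i$ is isolated then $y_{-i}(t)=e_{-i}$ at all dates. On $G_k$ we have $|f^0-e_{-i}|\le\sigma$ and $|D^q|\le2k\sigma<1/k$ for $k\ge2$. This proves (a).

Now consider any pool $j$ during survey $k\ge2$. Each agent's centre and radius stay fixed, and his radius is at least $1/k$. By (1), (2) and Lemma 4(b), his $R(d(t))$ varies by at most $Ck\ell_k/t_k=O(\sigma)$ during the survey. Let $Y_j$ be its mean over the pool at the first date of the survey. The final mixing changes strategies by $O(1/t_k)=O(\sigma)$.

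Suppose that in some block the agents of pool $j$ forecast $q_{-j}$ when $v<r/k$. Here $r\in[0,1]$ is a function of the agent's past observations. Suppose also that $r=\bar r+O(k\sigma)$ on $G_k$, for a constant $\bar r\in[0,1]$. Since $u$ and $v$ are independent of $\alpha$ and of the observations, throughout that block
$$y_j(t)=E\Big[\Big(1-\frac rk\Big)R(d(t))+\frac rk\tau_j(q)\Big]+O(\sigma)=Y_j+\frac{\bar r}k\big(\tau_j(q)-Y_j\big)+O(\sigma). \tag{5}$$

Apply (5) to block $0$ with $r=0$, and to block $q$ with $r=1$. For an agent of any pool, and any strategy $s$ of another pool, we obtain on $G_k$
$$f^0_s=Y_s+O(\sigma),\quad D^q_s=\tau_s(q)-Y_s+O(k\sigma),\quad\hat\tau_s(q)=\tau_s(q)+O(k\sigma). \tag{6}$$
Let $s\in S_i$. By the last of these estimates, (5) applies to each pool $j\ne i$ in block $(s,q,q')$, with $\bar r=\tau_s(q)$ and with $q'$ as the experimental forecast. For an agent of pool $i$ and any $s'\notin S_i$, this gives on $G_k$
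$$D^{(s,q,q')}_{s'}=\tau_s(q)\big(\tau_{s'}(q')-Y_{s'}\big)+O(k\sigma)=\tau_s(q)D^{q'}_{s'}+O(k\sigma). \tag{7}$$

Suppose pool $i$ is not isolated. Some $\tau_{s'}$ with $s'\notin S_i$ is then nonconstant, so its oscillation on $Q_k$ is bounded away from zero for large $k$. By (6), the maximum of $|D^{q'}_{s'}|$ exceeds $1/k$ on $G_k$ for all large $k$. Dividing in (7) gives $\hat\tau_s(q)=\tau_s(q)+O(k^2\sigma)$ for $s\in S_i$. As $\tau$ is Lipschitz,
$$\|\hat F-\tau\|=O(k^2\sigma)=O(\delta_k/k),$$
and this is at most $\delta_k$ for large $k$.

It follows that $|\Phi_l(\hat F)-\Phi_l(\tau)|\le1/k$ for all $l\le k$, which gives the bound on $\hat z$. Using again that $\tau$ is Lipschitz, we get $|\rho_l(\hat F)-\rho_l(\tau)|\le C/k$ for $1\le l\le k$. Both numbers are at least $1/k$, so their ratio is bounded above and away from zero. This gives the bounds on $\hat a$. Q.E.D.

By Hoeffding's inequality and the Borel-Cantelli lemma, almost every agent has $|f(t)-x_{-i}(t)|\le t^{-1/3}$ for all large $t$. Together with (1) and $t_k\ge k^4$, this shows that with probability one
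$$d(t)-x_{-i}(t)=o(1/k)\quad\text{in epoch }k. \tag{8}$$

**Lemma 6.** Let $I$ be a set of strategies. If $|y(t)-z_k|_I=o(a_k)$ in epoch $k$, then an agent of pool $i$ has $|d(t)-z_{k,-i}|_I=o(a_k)$ in epoch $k$, with probability one.

*proof.* Let $t$ be in epoch $k$. In the average $x(t)$, the dates before $t_{k-1}$ have total weight at most $t_{k-1}/t_k\le1/k=o(a_k)$. At dates $t'$ in epoch $k-1$, (4) gives
$$|y(t')-z_k|_I\le o(a_{k-1})+|z_k-z_{k-1}|=o(a_k).$$
The dates in epoch $k$ are covered by the hypothesis. So $|x(t)-z_k|_I=o(a_k)$, and (8) completes the proof. Q.E.D.

We can now prove the main result.

**Theorem 7.** Fix the strategy sets and any Dirichlet population. There is a modification of it such that, in every game and for every smooth error mechanism:

(a) the population converges to a fixed point of the response profile;

(b) with probability one, an agent departs at only finitely many dates.

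More generally, let $e$ be any approximable selection on a set $\mathcal S\subseteq\mathcal R$. There is a modification which converges to $e(\tau)$ and satisfies (b) for every $\tau\in\mathcal S$.

*proof.* By Lemmas 1 and 3 it is enough to prove the last statement. We use the modification constructed above, and first show that
$$y(t)=z_k+o(a_k)\quad\text{in epoch }k. \tag{9}$$

Suppose that no pool is isolated. Let $G=G_k\cap\{v\ge1/k\}$. Its complement has probability at most $2/k=o(a_k)$. On $G$ the agent makes no experiment in epoch $k$, so Lemmas 4(a) and 5(b) give $|p(t)-z_{k,-i}|\le Ca_k$. Let $J_i$ be the derivative of $\tau_i$ at $e_{-i}$. Since the derivative is continuous and $z_k\to e$, expanding about $z_{k,-i}$ and using (4) gives
$$y_i(t)=z_{k,i}+J_i\,E\big[(p(t)-z_{k,-i})1_G\big]+o(a_k). \tag{10}$$

We use (10) twice. Let $I$ be the set of strategies $s$ with $e_s=0$. For these strategies $\tau_s(e)=0$, so by regularity the corresponding rows of the $J_i$ vanish. Thus $|y(t)-z_k|_I=o(a_k)$. By Lemma 6, $|d(t)-z_{k,-i}|_I=o(a_k)$ with probability one.

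For large $k$, on $G_k$, we have $\hat z_s\ge\hat a$ for all coordinates $s\notin I$, because $z_k\to e$ and $a_k\to0$. Integrating first over $u$, and using Lemmas 4(c) and 5(b), gives
$$\Big|E\big[(p(t)-z_{k,-i})1_G\big]\Big|\le C\,E\min\{a_k,\ |d(t)-z_{k,-i}|_I\}+O(1/k).$$
Divide by $a_k$ and take the maximum over the epoch inside the expectation. Bounded convergence shows that the right side is $o(a_k)$. Substituting in (10) proves (9).

Suppose instead that some pool $i$ is isolated. Then $y_{-i}(t)=e_{-i}$. By Lemmas 4(a) and 5(a), forecasts in pool $i$ are within $C/k$ of $e_{-i}$ outside an event of probability at most $2/k$. So $y(t)=e+O(1/k)$. Since $\tau_j$ is constant for $j\neq i$, (4) gives $z_{k,-i}=e_{-i}+o(a_k)$. It then gives $z_{k,i}=\tau_i(z_k)+o(a_k)=e_i+o(a_k)$. Again (9) holds.

Thus $y(t)\to e$ in both cases, and by (8) $d(t)\to e_{-i}$ with probability one. It remains to prove (b), since $p(t)\to e_{-i}$ then follows.

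As $\sum_k\sigma_k<\infty$, almost every agent has $G_k$ for all large $k$. If his pool is not isolated, then (9) and Lemmas 5(b) and 6 give $|d(t)-\hat z|/\hat a\to0$ with probability one. If it is isolated, (8) and Lemma 5(a) give the same conclusion. Hence $\beta\to0$. Since $u>0$, his routine forecast is eventually $d(t)$. Since $v>0$, he experiments in only finitely many surveys. Q.E.D.

Holding a system at an unstable rest point by small feedback is a standard idea in control (see Ott, Grebogi and Yorke (1990)). Arigapudi, Heller and Schreiber (2021) show that a fixed minority who use small samples can stabilize a mixed state in hawk-dove games. In Theorem 7 the minority vanishes and the game is arbitrary, and the agents have to find the rest point as well as hold it.

## 4. Characterization of the Equilibrium.

We first relate the limit to Canning's solution concept.

*Definition* (Canning (1988)). A profile $e$ is an *ε-perfect belief equilibrium* if, for each $i$, every strategy in the support of $e_i$ is a best reply on a set of assignments which has positive measure and lies within ε of $e_{-i}$. A *perfect belief equilibrium* is a limit of such profiles as ε goes to zero.

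The next lemma is essentially his Lemma 13 and Theorem 18. Their arguments survive the failure of his convergence claim.

**Lemma 8.** Under an error mechanism of size ε, every fixed point of $\tau$ is an ε-perfect belief equilibrium. Given a game and a neighbourhood of its set of perfect belief equilibria, all such fixed points lie in that neighbourhood when ε is small enough.

*proof.* If $e_s=\tau_s(e)>0$ for $s\in S_i$, then $g_i(e_{-i},q)\psi_{i,s}(q)>0$ on a set of $q$ of positive measure. This is the first claim. If the second failed, there would be ε-perfect belief equilibria outside an open neighbourhood of the set, with ε tending to zero. By compactness they would accumulate at a perfect belief equilibrium outside that neighbourhood, which is impossible. Q.E.D.

The population in Theorem 7 does not depend on ε. The same priors therefore bring play as close as we wish to a perfect belief equilibrium when the errors are smooth and small.

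We can also say exactly how the limit may depend on the responses.

**Theorem 9.** Let $\mathcal S\subseteq\mathcal R$ and $e:\mathcal S\to M$. The following are equivalent.

(a) Some population converges to $e(\tau)$ for every $\tau\in\mathcal S$.

(b) The map $e$ is an approximable selection.

(c) Every Dirichlet population has a modification which, for every $\tau\in\mathcal S$, converges to $e(\tau)$ with almost every agent departing only finitely often.

*proof.* Under (a), $e(\tau)$ is a fixed point of $\tau$. It is also the pointwise limit of the maps $\tau\mapsto y(t)$, which are Lipschitz by Lemma 2. So (b) holds. Theorem 7 shows that (b) implies (c), and (c) clearly implies (a). Q.E.D.

With regular responses, then, any limit that payoff-independent priors can achieve is also achieved by agents who end up as Dirichlet learners. By Lemma 3, any prescribed fixed point of a given regular profile can be made the limit for that profile, however unstable it is, while keeping convergence for all the others.

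## 5. The Need for Departures.

Call a population *η-empirical* if there is a date after which, in each pool and for every history, the types with $|p(t)-f(t)|>\eta$ have probability at most η. The following populations are η-empirical for every $\eta>0$.

- Every Dirichlet population, by (1).
- Every two pool population in which each type regards its observations as independent draws from one unknown distribution, over which it has a prior with full support.
- Every population obtained from these by giving each type arbitrary forecasts up to a finite date determined by the type.

The second case follows from the uniform consistency of Bayes estimates (Diaconis and Freedman (1990)), which can be seen directly. For $\zeta\in(0,1)$ the set $(1-\zeta)f+\zeta M_j$ has prior mass bounded away from zero, uniformly in $f$. On this set the likelihood is at least $(1-\zeta)^t$ times its maximum. At distance at least $\eta/2$ from $f$, Pinsker's inequality bounds the likelihood by $\exp(-\eta^2t/2)$ times its maximum. Taking ζ small shows that each type's posterior mean is eventually within η of $f(t)$, uniformly over histories.

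A cycle such as Shapley's shows that learning can fail from some initial beliefs. To rule out every distribution of priors we use a connected family of games. The obstruction differs from that of Milionis, Papadimitriou, Piliouras and Spendlove (2022), which concerns attraction to the whole equilibrium set of one degenerate game. We represent a map by an imitation game, as in McLennan and Tourky (2005).

**Theorem 10.** For every sufficiently large $n$ there is an $\eta>0$ with the following property. Take any η-empirical population for two pools with $n$ strategies each, and any error mechanism of size $\varepsilon\le\eta$, smooth or not. Then there is a nonempty open set of games in which the time average $x(t)$ does not converge, however ties between best replies are broken.

*proof.* We construct a family of games whose play follows a planar vector field. We then show that some member of the family is caught in a region where the field has no zero.

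*The vector fields.* Let $K$ be the closed disc of radius $9$ about zero in the complex plane. For complex numbers $|\cdot|$ is the modulus. For $c=\pm5$ put
$$V^c(w)=\frac{(2+\sqrt{-1})(w-c)}{\max\{1,|w-c|\}}-(w-c).$$
At distance $r\ge1$ from $c$ this field has radial component $2-r$ and tangential component $1$. For $\lambda\in[-10,10]$ put
$$\chi_\lambda(w)=\min\{1,\max\{0,\lambda-\operatorname{Re}w\}\},\qquad V_\lambda=\chi_\lambda V^{-5}+(1-\chi_\lambda)V^{5}.$$
If $\lambda\ge0$ then $V_\lambda=V^{-5}$ within distance $3$ of $-5$, and $V_{10}=V^{-5}$ on all of $K$. If $\lambda\le0$ then $V_\lambda=V^{5}$ within distance $3$ of $5$, and $V_{-10}=V^5$ on all of $K$.

Since $5+\sqrt5<9$, the map $w\mapsto w+V_\lambda(w)$ sends $K$ into $K$. In particular $|V_\lambda|\le18$ on $K$. Let $L$ be a common Lipschitz constant of the $V_\lambda$ on $K$, and choose $\kappa>0$ with $(7L+9)\kappa\le1/4$. Then $F_\lambda(w)=w+\kappa V_\lambda(w)$ maps $K$ into $K$. It has Lipschitz constant at most $2$ and moves no point by more than $1/2$.

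*The games.* Put $\delta=\kappa^2$. For any large $n$, choose an $n$ point set $S\subset K$ which contains $9$, $-9$ and $9\sqrt{-1}$ and is within δ of every point of $K$. Put $\eta=\delta/(27n+36)$. In the game $\Gamma_\lambda$ both strategy sets are copies of $S$, and
$$U_1(a,b)=-|a-F_\lambda(b)|^2,\qquad U_2(a,b)=-|a-b|^2 .$$

Neither $S$ nor $F_\lambda(S)$ lies on a line. So no two strategies of a player have identical payoffs in $\Gamma_\lambda$, and best replies are unique at almost every assignment. If a sequence of games tends to $\Gamma_\lambda$, their best replies therefore converge almost everywhere. The error densities are bounded, so their response profiles converge uniformly. By Lemma 2, for each fixed $t$, $x(t)$ is continuous in the payoffs at $\Gamma_\lambda$, uniformly over tie breaking rules.

*The motion of the averages.* Fix λ and any game whose payoffs are within $\delta^2$ of those of $\Gamma_\lambda$. Let $a$ be a best reply of player 1 to an assignment $q$. Comparing it with the point of $S$ nearest to $\sum_bq_bF_\lambda(b)$ gives $|a-\sum_bq_bF_\lambda(b)|^2\le3\delta^2$, so this distance is less than $2\delta$. Likewise a best reply of player 2 to $q$ is within $2\delta$ of $\sum_aq_aa$. Put
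$$X(t)=\sum_ax_{1,a}(t)\,a,\qquad Z(t)=\sum_bx_{2,b}(t)F_\lambda(b).$$

Use Chebyshev's inequality and the hypothesis on the population. After a date which does not depend on the game, an agent's mistaken assignment is within $3\eta$ of $x_{-i}(t)$ with probability at least $1-2\eta$. The strategy $a$ of an agent of pool 1 then satisfies
$$E|a-Z(t)|\le2\delta+27n\eta+36\eta=3\delta.$$
In the same way $E|b-X(t)|\le3\delta$ in pool 2. Since $(t+1)(x(t+1)-x(t))=y(t)-x(t)$, we obtain
$$(t+1)\big(X(t+1)-X(t)\big)=Z(t)-X(t)+\xi_1(t),$$
$$(t+1)\big(Z(t+1)-Z(t)\big)=X(t)+\kappa V_\lambda(X(t))-Z(t)+\xi_2(t),$$
with $|\xi_1|\le3\delta$ and $|\xi_2|\le6\delta$.

Subtracting, $\Delta=X-Z$ satisfies
$$|\Delta(t+1)|\le\Big(1-\frac2{t+1}\Big)|\Delta(t)|+\frac{27\kappa}{t+1}.$$
As $|\Delta|\le18$, there is a date $T\geq 400$, independent of λ and of the game, such that $|\Delta(t)|\le14\kappa$ for all $t\ge T$. Adding the two equations, $W=(X+Z)/2\in K$ satisfies, for $t\ge T$,
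$$W(t+1)=W(t)+\mu_t\big(V_\lambda(W(t))+\xi(t)\big),\qquad \mu_t=\frac\kappa{2(t+1)}, \tag{11}$$
with $|\xi(t)|\le7L\kappa+9\kappa\le1/4$. Note that $\mu_t\le1/400$ and $\sum_t\mu_t=\infty$.

*The traps.* The sequence $W(t)$ cannot converge to a point $w$ with $|V_\lambda(w)|\ge1$. If it did, (11) would make its component in the direction of $V_\lambda(w)$ grow without bound.

Let $\lambda\ge0$ and $r(t)=|W(t)+5|$. Each step in (11) has length at most $19\mu_t<1/2$. If $1\le r(t)\le3/2$, the step has a positive radial component and $r$ increases. If $5/2\le r(t)\le3$, then
$$r(t+1)^2\le r(t)^2-\mu_tr(t)/2+361\mu_t^2<r(t)^2.$$
So from date $T$ on, $W$ cannot leave the annulus $1\le r\le3$, and it cannot leave the region $r\ge1$. We have $|V_\lambda|\ge1$ on the annulus, and on the whole region if $\lambda=10$. Hence $W(t)$, and with it $x(t)$, fails to converge if
$$\lambda\ge0\ \text{ and }\ 1<|W(T)+5|<3,\qquad\text{or}\qquad\lambda=10\ \text{ and }\ |W(T)+5|>1. \tag{12}$$
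The same holds with $-\lambda$ in place of λ and $|W(T)-5|$ in place of $|W(T)+5|$.

*Some game is trapped.* Let $w(\lambda)$ be the value of $W(T)$ in $\Gamma_\lambda$. It is continuous in λ. The point $w(0)$ cannot be within distance one of both $-5$ and $5$. Suppose that $|w(0)+5|>1$, the other case being treated in the same way with $\lambda\le0$.

If $|w(10)+5|>1$, then $\Gamma_{10}$ satisfies (12). Otherwise the intermediate value theorem gives a $\lambda\in[0,10]$ with $1<|w(\lambda)+5|<3$, and this $\Gamma_\lambda$ satisfies (12). The inequalities on $W(T)$ are strict, and $x(T)$ is continuous in the payoffs at $\Gamma_\lambda$. So (12) holds, with the same λ, for all games in a neighbourhood of $\Gamma_\lambda$. Q.E.D.

In these games $y(t)$ does not converge, and in at least one pool almost every agent's Dirichlet forecast fails to converge. Canning's Theorem 12 is therefore false for every distribution of initial beliefs. One gap in his argument lies between his Theorems 8 and 9. The distribution of beliefs concentrates near a set of Lebesgue measure zero, so almost everywhere convergence of the averaged densities does not imply weak convergence of the measures.

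Theorem 10 also limits any strengthening of Theorem 7 for games of this size. No type-dependent deadline can be placed on the last departure. The departures cannot all be smaller than $\eta/2$, and they cannot be confined to a fraction $\eta/2$ of the types. Each of these restrictions would make the population η-empirical.

## 6. Conclusion.

With many strategies and small errors, no distribution of Dirichlet priors brings infinite, randomly matched pools to equilibrium in all games. With smooth errors, every such distribution can be modified so that it does, for any number of players and without knowledge of the payoffs. Almost every agent then abandons his Dirichlet forecast only finitely often, although in general the date of his last departure must depend on what he sees.

We have not determined whether finitely many departures suffice when the error density is merely continuous, or when there are no errors at all.
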